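# State Minimality of Linear Fractional Models with Constant Uncertain Parameters: Pointwise Undecidability and a Behavioural Kalman Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when states can be removed from a well-posed linear fractional model whose constant real parameters range over a compact convex semialgebraic set with nonempty interior. A reduced model may repeat each parameter any number of times. If it must have the original transfer function at every parameter value, then minimality is undecidable for three or more parameters. This holds even for stable systems that are affine in the parameters with integer data, and the least order cannot be computed to within any additive constant. The same is true of realizations over a polynomial ring in three variables, and the number three is sharp. If only the set of transfer functions must be kept, then the least order equals the largest McMillan degree in that set. It is attained by a Kalman decomposition after a rational change of the parameters.

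## 1 Introduction

A linear system has the least possible number of states exactly when it is controllable and observable, and the Kalman decomposition removes any excess; e.g., see [1]. We study how much of this theory survives when the system contains uncertain parameters.

Petersen [2] argues that the notion relevant to realization theory is controllability for *some* value of the uncertainty. For one unstructured uncertainty subject to an averaged integral quadratic constraint (IQC), he obtains a decomposition that removes states without changing the set of input-output behaviours; see also [3]. He does not show that the remaining states are needed, and he leaves structured uncertainty open. The uncertainty in his circuit example is a constant real parameter. We consider uncertainty of that kind, with any number of parameters.

There are two natural requirements on a reduced model. It is *pointwise equivalent* to the original if the transfer functions agree at every parameter value. The reductions in [2] have this property, which is needed when the parameters are measured or are shared with other subsystems. It is *behaviourally equivalent* if the two sets of transfer functions agree. This is the stated aim of [2], and it suffices when a single controller must serve all the plants.

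The pointwise problem is understood when the uncertainties are treated as noncommuting operators [4], and for affine models with time-varying parameters [5]. Constant parameters commute with each other and with the integrators, so they allow further reductions. The problem then becomes minimal realization over a commutative ring, which also arises for delay systems [6]. Rouchaleau and Sontag [7] showed that the rank of the Hankel matrix is always attainable as the order for polynomials in two variables, but not for three. We know of no earlier result on whether the least order can be computed in the latter case. For other constrained problems, such as positive realization [8], a model of given order has finitely many real unknowns, so its existence is decidable.

We prove two results for well-posed linear fractional models over compact convex semialgebraic parameter sets with nonempty interior. The order counts states only.

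- With three or more parameters, pointwise minimality is undecidable (Theorem 4). Hence no effective controllability and observability test can characterize it.
- With any number of parameters, a model is behaviourally minimal if and only if it is controllable for some parameter value and observable for some parameter value (Theorem 5). Thus the principle proposed in [2], applied to the system as a whole, is exact for behavioural equivalence.

The first proof encodes Diophantine equations in the choice of an invariant subspace that depends on two parameters. A third parameter turns that choice into the removal of one state. The second proof uses resolution of singularities to reparametrize the uncertainty so that the subspaces in the Kalman decomposition no longer jump.

Section 2 gives the definitions, and Section 3 states the existing results we use. Sections 4 and 5 treat pointwise minimality. Section 6 constructs the change of parameters, and Section 7 derives the Kalman decomposition. Examples and conclusions follow in Sections 8 and 9.

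## 2 Problem Formulation

Consider the uncertain system

$$
\begin{aligned}
\dot x&=A_0x+B_1u+B_2\xi,\qquad x(0)=0,\\
z&=C_1x+D_{11}u+D_{12}\xi,\\
y&=C_2x+D_{21}u+D_{22}\xi,
\end{aligned}\tag{1}
$$

with state $x\in\mathbf R^n$, input $u$ and output $y$. We call $n$ its *order*.

*System Uncertainty.* The uncertainty input is

$$
\xi=\Delta z,\qquad \Delta=\operatorname{diag}(\delta_1I_{r_1},\dots,\delta_kI_{r_k}),\tag{2}
$$

where $\delta\in K\subset\mathbf R^k$ is constant and the $r_i$ are arbitrary. All systems below satisfy the following assumption.

**Assumption 1.** The set $K$ is compact, convex and semialgebraic, and has the origin in its interior. Also, $\det(I-D_{12}\Delta)\ne0$ on $K$.

This covers boxes, polytopes, ellipsoids and norm-bounded real matrix blocks.

*Notation.* A prime denotes transposition. A rational function is *regular* on a set $S$ if its denominator, in lowest terms, has no zero in $S$. These functions form a ring $\mathcal R(S)$. We write $\mathcal P_j=\mathbf R[\delta_1,\dots,\delta_j]$, and $\mathcal O_j$ for the ring of rational functions of $\delta_1,\dots,\delta_j$ that are regular at the origin. Thus

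$$\mathcal P_k\subset\mathcal R(K)\subset\mathcal O_k .$$

Eliminating $\xi$ and $z$ gives

$$
\dot x=A(\delta)x+B(\delta)u,\qquad y=C(\delta)x+D(\delta)u,\tag{3}
$$

with matrices over $\mathcal R(K)$. Conversely, every such quadruple comes from a system (1), (2), by the standard formulas for linear fractional transformations [9, Chapter 10]. Indeed, a polynomial matrix has a representation with $\det(I-D_{12}\Delta)\equiv1$. The reciprocal of a polynomial $f$ with $f(0)\neq0$ has one with determinant $f/f(0)$, and these determinants multiply under products.

We therefore work with (3). Its transfer function is

$$G(s,\delta)=C(sI-A)^{-1}B+D .$$

A *realization of $G$ over a ring* is a quadruple with entries in that ring and transfer function $G$.

Let $\nu$ be the largest McMillan degree of $G(\cdot,\delta)$ for $\delta\in K$. Since $K$ has nonempty interior, $\nu$ is the rank of $[CA^{i+j}B]_{i,j=0}^{n-1}$ over the field $\mathbf R(\delta)$. Hence it is also the least order of a realization over that field [1].

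**Definition 1.** The system is *possibly controllable* if $(A(\delta),B(\delta))$ is controllable for some $\delta\in K$. It is *possibly observable* if $(C(\delta),A(\delta))$ is observable for some $\delta\in K$.

Each property, if it holds at one point, holds outside a proper algebraic subset. So the system has both if and only if $\nu=n$.

**Definition 2.** Two systems with the same set $K$ are *pointwise equivalent* if they have the same $G(s,\delta)$. Two systems, possibly with different parameter sets, are *behaviourally equivalent* if their sets $\{G(\cdot,\delta):\delta\in K\}$ coincide. A system is *minimal* in either sense if no system of lower order is equivalent to it in that sense.

*Remark.* Behavioural equivalence is the same as equality of the sets of input-output pairs on an interval $[0,T]$. To see this, apply a unit step to each input channel, at distinct times in $[0,T)$. By analyticity of step responses, the response to this one input determines the transfer function, column by column.

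## 3 Existing Results

**Theorem 1** (see [7]). *If $k\le2$, then the system (3) is pointwise equivalent to a system of order $\nu$.*

*Proof.* We recall the argument in our setting. Let $\mathcal C\subset\mathbf R(\delta)^n$ be the controllable subspace over the field. The module $\mathcal C\cap\mathcal P_k^n$ is the kernel of a polynomial matrix. It is projective because $k\le2$, and is therefore free.

Since $\mathcal R(K)$ is a localization of $\mathcal P_k$, a basis matrix $W$ of this module is also a basis of $\mathcal C\cap\mathcal R(K)^n$. Hence $AW=W\hat A$ and $B=W\hat B$ over $\mathcal R(K)$. The realization $(\hat A,\hat B,CW,D)$ is controllable over the field. The same step applied to its transpose gives order $\nu$. $\Box$

**Theorem 2** (Denef [10]). *No algorithm decides whether a polynomial equation, in any number of unknowns and with coefficients in $\mathbf Z[\delta_1]$, has a solution in $\mathbf R(\delta_1)$.*

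**Theorem 3** (Hironaka; see [11, Chapter 3]). *Let $\mathcal I\subset\mathcal P_k$ be a nonzero ideal. There is a composition $\sigma:X\to\mathbf A^k$ of blow-ups with smooth centres, defined over $\mathbf R$, with the following properties. It is proper, and is an isomorphism outside the zero set of $\mathcal I$. At each real point of $X$, the pull-back of $\mathcal I$ is generated by a monomial in regular functions that vanish at the point and have independent differentials there.*

## 4 Preliminary Results on Pointwise Minimality

### 4.1 A Family of Bilinear Equations

A *bilinear problem* is a list of square matrices $\Omega_0,\dots,\Omega_{q-1}$, with rows and columns indexed by $0,\dots,p$. Their entries lie in $\mathbf Z+\mathbf Z\delta_1$, and the entries in column $0$ lie in $\mathbf Z$. The problem is *solvable* if there are $\alpha,\beta\in\mathcal O_1^{p+1}$ such that

$$
\alpha_0(0)\beta_0(0)\ne0,\qquad \alpha'\Omega_i\beta=0\quad(0\le i<q).\tag{4}
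$$

**Lemma 1.** *Solvability of bilinear problems is undecidable.*

*Proof.* We first pass from $\mathbf R(\delta_1)$ to $\mathcal O_1$, by a device of the kind studied in [12]. An element $v\in\mathcal O_1$ is nonzero if and only if

$$vw=a^2-1-\delta_1\tag{5}$$

for some $a,w\in\mathcal O_1$. Indeed, $1+\delta_1$ is not the square of a rational function, so (5) forces $v\ne0$. Conversely, if $v$ is a unit times $\delta_1^j$, take $a$ to be the Taylor polynomial of $\sqrt{1+\delta_1}$ of degree $j$.

Given an equation as in Theorem 2, write its unknowns as $v_i/v$, clear denominators and append (5). The resulting system is solvable in $\mathcal O_1$ exactly when the given equation is solvable in $\mathbf R(\delta_1)$.

Next, add two unknowns and the equations $\lambda_1=1$ and $\lambda_2=\delta_1\lambda_1$. Replace $\delta_1$ by $\lambda_2$ in all the other equations. Add further unknowns for products until every equation has degree at most two, and call the unknowns $\lambda_1,\dots,\lambda_p$.

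With $\alpha=\beta=(1,\lambda_1,\dots,\lambda_p)'$, each equation takes the form $\alpha'\Omega_i\beta=0$. The only one containing $\delta_1$ is written as $\alpha_0(\beta_2-\delta_1\beta_1)=0$. Finally, append the equations $\alpha_0\beta_j-\alpha_j\beta_0=0$ for $1\le j\le p$. In any solution of (4), $\alpha_0$ and $\beta_0$ are units, and $\alpha/\alpha_0=\beta/\beta_0$ gives a solution of the system. $\Box$

### 4.2 An Invariant Subspace Problem

Fix a bilinear problem. Let $F$ be the block column with blocks $\Omega_0,\dots,\Omega_{q-1}$, let $N$ be the upward block shift, and let $H=[I\ 0\ \cdots\ 0]$. Then $HN^iF=\Omega_i$ for $i<q$, and $N^q=0$. Put

$$
L=\begin{bmatrix}\delta_2&-\delta_1&0\\0&0&I_p\end{bmatrix},\qquad d=(\delta_1,\delta_2,0,\dots,0)',
$$

so that $Ld=0$. Define

$$
M=\begin{bmatrix}0&0&0\\FL&\delta_2N&0\\0&L'H&0\end{bmatrix},\qquad
b=\begin{bmatrix}d\\0\\0\end{bmatrix},\qquad c=\begin{bmatrix}0&0&d'\end{bmatrix}.\tag{6}
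$$

The diagonal blocks of $M$ have sizes $p+2$, $q(p+1)$ and $p+2$. Let $m$ be their sum. The matrix $M$ is nilpotent, and

$$Mb=0,\qquad cM=0,\qquad cb=0.\tag{7}$$

Since column $0$ of $F$ is constant, $M$, $b$ and $c$ are affine in $(\delta_1,\delta_2)$ with integer coefficients.

**Definition 3.** A *separating projection* is an $m\times m$ matrix $P$ such that

$$P^2=P,\qquad Pb=b,\qquad cP=0,\qquad (I-P)MP=0.$$

The range of $P$ is an $M$-invariant subspace that contains $b$ and is annihilated by $c$. By (7), the line spanned by $b$ is such a subspace, but it has no limit at $\delta=0$. The next lemma shows that an invariant subspace without this singularity amounts to a solution of (4).

**Lemma 2.** *If the bilinear problem is solvable, then there is a separating projection over $\mathcal P_2$. If there is a separating projection over $\mathcal O_2$, then the bilinear problem is solvable.*

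*Proof.* Suppose (4) holds. After scaling by units of $\mathcal O_1$, we may assume that $\alpha$ and $\beta$ are polynomial vectors, each with coprime entries, and that $\alpha_0(0)=\beta_0(0)=1$. Write $\beta_0=1-\delta_1\beta_*$ and $\bar\beta=(\beta_1,\dots,\beta_p)'$, and put

$$
W_\beta=\begin{bmatrix}1&0\\\delta_2\beta_*&\beta_0\\\delta_2\bar\beta&-\delta_1\bar\beta\end{bmatrix}.
$$

Direct multiplication gives

$$
W_\beta\begin{bmatrix}\delta_1\\\delta_2\end{bmatrix}=d,\qquad LW_\beta=\beta\begin{bmatrix}\delta_2&-\delta_1\end{bmatrix}.\tag{8}
$$

The entries of the second column of $W_\beta$ are coprime in $\mathcal P_1$, because $\delta_1$ does not divide $\beta_0$. As the first row is $[1\ 0]$, it follows that $W_\beta$ has a polynomial left inverse $W_\beta^+$. Define $W_\alpha$ and $W_\alpha^+$ in the same way.

The module

$$\{v\in\mathcal P_1^{q(p+1)}:\ \alpha'HN^iv=0\text{ for all }i\ge0\}$$

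is the kernel of a matrix over a principal ideal domain. It is therefore the range of an idempotent $P_2$ over $\mathcal P_1$. It is $N$-invariant, and it contains $F\beta$ by (4). Thus

$$(I-P_2)F\beta=0,\qquad(I-P_2)NP_2=0,\qquad\alpha'HP_2=0.\tag{9}$$

Let

$$P=\operatorname{diag}\big(W_\beta W_\beta^+,\ P_2,\ I-(W_\alpha W_\alpha^+)'\big).$$

This is idempotent. The first identity in (8), for $\beta$ and for $\alpha$, gives $Pb=b$ and $cP=0$. The only blocks of $(I-P)MP$ that could be nonzero are

$$(I-P_2)FLW_\beta W_\beta^+,\qquad \delta_2(I-P_2)NP_2,\qquad (W_\alpha^+)'(LW_\alpha)'HP_2 .$$

They vanish by (8) and (9).

Conversely, let $P$ be a separating projection over $\mathcal O_2$. Write $b=\delta_1e_1+\delta_2e_2$ and $c=\delta_1f_1'+\delta_2f_2'$, where the $e_i$ and $f_i$ are coordinate vectors. Then

$$\delta_1(I-P)e_1=-\delta_2(I-P)e_2,\qquad \delta_1f_1'P=-\delta_2f_2'P .$$

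The element $\delta_2$ is prime in $\mathcal O_2$ and does not divide $\delta_1$. Hence there are $w,\tilde w\in\mathcal O_2^m$ with

$$Pe_1=e_1+\delta_2w,\qquad f_1'(I-P)=f_1'+\delta_2\tilde w'.$$

Partition $w$ and $\tilde w$ as in (6), and let $\epsilon_0=(1,0,\dots,0)'\in\mathbf R^{p+1}$. Then

$$
MPe_1=\delta_2\begin{bmatrix}0\\v\\ \ast\end{bmatrix},\qquad f_1'(I-P)M=\delta_2\begin{bmatrix}\ast&\tilde v'&0\end{bmatrix},
$$

where

$$v=F(\epsilon_0+Lw_1)+\delta_2Nw_2,\qquad \tilde v'=(\epsilon_0+L\tilde w_3)'H+\delta_2\tilde w_2'N .$$

The range of $P$ is $M$-invariant and $M$ is block lower triangular. So, for all $i\ge0$,

$$0=f_1'(I-P)M^{i+2}Pe_1=\delta_2^{\,i+2}\,\tilde v'N^iv .$$

Cancel the power of $\delta_2$ and then set $\delta_2=0$. This gives $\alpha'\Omega_i\beta=0$ for

$$\alpha=(\epsilon_0+L\tilde w_3)\big|_{\delta_2=0},\qquad\beta=(\epsilon_0+Lw_1)\big|_{\delta_2=0}.$$

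The first row of $L$ vanishes at the origin, so $\alpha_0(0)=\beta_0(0)=1$. Hence (4) holds. $\Box$

### 4.3 From Invariant Subspaces to Realizations

We now introduce a third parameter and consider the system

$$
\dot x=Mx+\delta_3u_1+bu_2,\qquad \dot x_0=cu_1,\qquad y=\begin{bmatrix}x\\x_0\end{bmatrix},\tag{10}
$$

where $x,u_1\in\mathbf R^m$ and $x_0,u_2\in\mathbf R$. It has order $m+1$ and is affine in $\delta$. By (7), its transfer function is

$$
G_M=\begin{bmatrix}\delta_3(sI-M)^{-1}&b/s\\c/s&0\end{bmatrix}
=\begin{bmatrix}I\\c/\delta_3\end{bmatrix}(sI-M)^{-1}\begin{bmatrix}\delta_3I&b\end{bmatrix}.\tag{11}
$$

The last expression is a controllable and observable realization of order $m$ over $\mathbf R(\delta)$. It is not regular on the plane $\delta_3=0$.

**Lemma 3.** *If there is a separating projection over $\mathcal P_2$, then $G_M$ has a realization of order $m$ over $\mathcal P_3$. If $G_M$ has a realization of order $m$ over $\mathcal O_3$, then there is a separating projection over $\mathcal O_2$.*

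*Proof.* By the state space isomorphism theorem over a field [1], the realizations of order $m$ over $\mathbf R(\delta)$ are exactly

$$
\left(S^{-1}MS,\ \ \begin{bmatrix}\delta_3S^{-1}&S^{-1}b\end{bmatrix},\ \ \begin{bmatrix}S\\cS/\delta_3\end{bmatrix},\ \ 0\right),\tag{12}
$$

with $S$ invertible over $\mathbf R(\delta)$.

Given a separating projection $P$ over $\mathcal P_2$, take $S=P+\delta_3(I-P)$. Then

$$\delta_3S^{-1}=\delta_3P+I-P,\qquad S^{-1}b=b,\qquad cS/\delta_3=c,$$

$$S^{-1}MS=PMP+\delta_3PM(I-P)+(I-P)M(I-P).$$

So (12) is polynomial.

Conversely, suppose that (12) has entries in $\mathcal O_3$. Put $Y=\delta_3S^{-1}$, $\hat A=S^{-1}MS$ and $\hat b=S^{-1}b$. Let the subscript $0$ denote the value at $\delta_3=0$, and the subscript $1$ the derivative with respect to $\delta_3$ there. All the resulting matrices have entries in $\mathcal O_2$. From $SY=YS=\delta_3I$ we obtain

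$$Y_0S_0=0,\qquad S_1Y_0+S_0Y_1=I .$$

Hence $P=S_0Y_1$ satisfies $PS_0=S_0$, and so $P^2=P$. Since $M$, $b$ and $c$ do not depend on $\delta_3$, we also have

$$b=S_0\hat b_0,\qquad cS_0=0,\qquad MS_0=S_0\hat A_0 .$$

These identities give $Pb=b$, $cP=0$ and $(I-P)MP=0$, respectively. $\Box$

## 5 Main Result on Pointwise Minimality

Let $\mathcal A_k$ be the class of systems (3) with the following properties:

- $A$ and $B$ are affine in $\delta\in\mathbf R^k$ with integer coefficients;
- $C=I$ and $D=0$;
- the eigenvalues of $A$ are negative and independent of $\delta$.

The numbers of states and inputs are arbitrary. Each such system can be written as (1), (2) with $D_{12}=0$ and $D_{21}=0$, which is the form of the state equations in [2].

**Theorem 4.** *Fix $k\ge3$ and $\ell\ge1$. No algorithm distinguishes the following two cases for systems in $\mathcal A_k$, where $n$ is the order of the given system:*

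*(a) the transfer function has a realization of order $n-\ell$ over $\mathcal P_k$;*

*(b) the transfer function has no realization of order less than $n$ over $\mathcal O_k$.*

*In particular, for every $K\subset\mathbf R^k$ as in Assumption 1, pointwise minimality is undecidable on $\mathcal A_k$. Moreover, the least order of a pointwise equivalent system cannot be computed to within any additive constant.*

*Proof.* Setting $\delta_4=\dots=\delta_k=0$ turns a realization over $\mathcal O_k$ into one over $\mathcal O_3$, so we may take $k=3$.

Given a bilinear problem, form the direct sum of $\ell$ copies of (10), subtracting $iI$ from the state matrix of the $i$-th copy. This system lies in $\mathcal A_3$, has order $n=\ell(m+1)$, and has transfer function

$$G=\operatorname{diag}\big(G_M(s+1,\delta),\dots,G_M(s+\ell,\delta)\big).$$

If the bilinear problem is solvable, then Lemmas 2 and 3 give (a).

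Suppose that it is not solvable. Take any realization of $G$ over $\mathcal O_3$, with state matrix $\hat A$ and characteristic polynomial $\chi\in\mathcal O_3[s]$. By (11), a minimal realization over the field has characteristic polynomial $\prod_i(s+i)^m$. Hence, for each $i$, we can write $\chi=(s+i)^m\chi_i$ with $\chi_i\in\mathcal O_3[s]$.

We claim that $\chi_i(-i)$ vanishes at $\delta=0$. Otherwise it is a unit of $\mathcal O_3$, and so $(s+i)^m$ and $\chi_i$ generate the unit ideal of $\mathcal O_3[s]$. The state module then splits as

$$\ker(\hat A+iI)^m\oplus\ker\chi_i(\hat A).$$

Both summands are $\hat A$-invariant, and both are free because $\mathcal O_3$ is a local ring. The first has rank $m$. It realizes the polar part of $G$ at $s=-i$, whose $i$-th diagonal block is $G_M(s+i,\delta)$. Thus $G_M$ has a realization of order $m$ over $\mathcal O_3$. By Lemmas 3 and 2 the bilinear problem is solvable, which is a contradiction.

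Therefore each of $-1,\dots,-\ell$ is an eigenvalue of $\hat A(0)$ of algebraic multiplicity at least $m+1$, and (b) holds. The first assertion now follows from Lemma 1.

The remaining assertions follow from $\mathcal P_k\subset\mathcal R(K)\subset\mathcal O_k$. A test for minimality would distinguish (a) from (b). So would an estimate of the least order with error at most $e$, once $\ell>2e$. $\Box$

By Theorem 1, three parameters cannot be replaced by two.

**Corollary 1.** *Let $K=[-1,1]^3$. There is no computable function $R$ of the system data such that every system in $\mathcal A_3$ which is not pointwise minimal has a pointwise equivalent model (1), (2) of lower order with $r_1+r_2+r_3\le R$.*

*Proof.* For given dimensions, a model (1), (2) has finitely many real entries. Well-posedness on $K$ and equality of transfer functions are first-order conditions on these entries. Given $R$, Tarski's decision procedure would therefore decide pointwise minimality. $\Box$

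*Remark.* Theorem 4 applies to realizations over every ring between $\mathcal P_3$ and $\mathcal O_3$. One such ring consists of the rational functions without poles in the closed complex polydisc, which corresponds to three repeated complex uncertainty blocks. Another is $\mathcal P_3$ itself, which is the ring generated by three delay operators with rationally independent delays [6]. Thus the least number of integrators in a retarded realization with three such delays is uncomputable.

## 6 Rational Changes of the Uncertain Parameters

Let $Q=[-1,1]^k$. Throughout this section, $\gamma$ is a vector of rational functions of $\delta$ which is bounded on the part of $K$ where it is defined. We construct a rational map of $Q$ onto $K$ that removes the singularities of $\gamma$.

The plan of covering a resolution by simple pieces and joining them along paths comes from work of Fernando, Ueno and Carbone on images of balls [13, 14]. The general maps in [14] are Nash maps, whereas a linear fractional model requires a rational one.

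The first lemma is known [15], and we recall its proof.

**Lemma 4.** *In Theorem 3, every real point of $X$ has a Zariski neighbourhood that is isomorphic over $\mathbf R$ to an open subset of $\mathbf A^k$.*

*Proof.* By induction, it suffices to consider one blow-up of an open subset of $\mathbf A^k$, at a real point lying over the centre $Z$. We may assume that this point lies over $0\in Z$, and that $Z$ has dimension $j\le k-2$. The point is a normal direction, represented by a real vector $v\notin T_0Z$.

Choose generic linear coordinates $(w,\tilde w)\in\mathbf R^{j+1}\times\mathbf R^{k-j-1}$. The projection onto $w$ is injective on $T_0Z+\mathbf Rv$ and finite on the Zariski closure of $Z$. Also, $0$ is the only complex point of that closure over $w=0$. So the projection embeds $Z$ as a hypersurface near $0$.

Thus $Z$ is given locally by $f(w)=0$ and $\tilde w=g(w)$, where $f$ and $g$ are regular at $0$ and $df(0)v\ne0$. The map $(w,\zeta)\mapsto(w,g(w)+f(w)\zeta)$ defines a chart of the blow-up that contains the given point. $\Box$

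The next lemma uses a Newton step to fold a neighbourhood onto a curved orthant.

**Lemma 5.** *Let $f_1,\dots,f_j$ be regular at $0\in\mathbf R^k$, vanish there, and have independent differentials there. Then there is a rational map $\Phi$, regular at $0$ and fixing $0$, that maps every sufficiently small neighbourhood of $0$ onto a relative neighbourhood of $0$ in $\{f_1\ge0,\dots,f_j\ge0\}$.*

*Proof.* For $j=0$, take the identity. Otherwise, choose $v$ with $df_1(0)v=1$ and $df_i(0)v=0$ for $i>1$. Put

$$\Phi_1(w)=w+\Big(\mu f_1(w)^2-\frac{f_1(w)}{df_1(w)v}\Big)v .$$

Taylor's formula gives $f_1\circ\Phi_1=af_1^2$, where $a$ is analytic and $a(0)>0$ if the constant $\mu$ is large. The map $\Phi_1$ sends each line parallel to $v$ into itself, and $f_1$ is a local coordinate on these lines. Hence $\Phi_1$ has the required property for the set $\{f_1\ge0\}$.

Also, $d\Phi_1(0)=I-v\,df_1(0)$. So the functions $f_i\circ\Phi_1$, $i>1$, still have independent differentials at $0$. By induction there is a map $\Phi_2$ for these functions, and we take $\Phi=\Phi_1\circ\Phi_2$. $\Box$

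Choose finitely many nonzero polynomials $h_i$ whose signs, in $\{-,0,+\}$, determine membership of $K$. Include among them a common denominator of $\gamma$. Put

$$h=\prod_ih_i,\qquad g=h\gamma,\qquad K^\circ=\{\delta\in K:h(\delta)\ne0\}.$$

The set $K^\circ$ is open in $\mathbf R^k$ and dense in $K$. Let $\mathbf B_\rho$ be the closed ball of radius $\rho$ about $0$ in $\mathbf R^k$. We call a map $\phi$ from a closed ball or interval into $K$ *admissible* if $\phi$ is regular, $h\circ\phi\not\equiv0$, and $\gamma\circ\phi$ is regular.

**Lemma 6.** *There are finitely many admissible maps $\phi_j:\mathbf B_3\to K$ such that $\det d\phi_j\not\equiv0$ and $K=\bigcup_j\phi_j(\mathbf B_1)$.*

*Proof.* Let $\mathcal J$ be the ideal generated by $h$ and the entries $g_i$ of $g$. Apply Theorem 3 to $h\mathcal J$, whose zero set is $\{h=0\}$. Let $Y$ be the closure of $\sigma^{-1}(K^\circ)$ in $X(\mathbf R)$. Then $Y$ is compact and $\sigma(Y)=K$.

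Fix $y\in Y$, and use a chart from Lemma 4 centred at $y$. The pull-back of $h\mathcal J$ is generated at $y$ by a monomial in functions $f_1,f_2,\dots$ as in Theorem 3. So each $h_i\circ\sigma$ is a unit times a monomial, and the pull-back of $\mathcal J$ is principal.

As the ring at $y$ is local, the latter ideal is generated by $h\circ\sigma$ or by some $g_i\circ\sigma$. In the second case, $(h/g_i)\circ\sigma$ is regular at $y$. It is nonzero there because $\gamma$ is bounded on $K^\circ$. So $h\circ\sigma$ is a generator in both cases, and $\gamma\circ\sigma$ is regular at $y$.

Near $y$, the signs of the $h_i\circ\sigma$ are constant on each open orthant $\{\pm f_1>0,\pm f_2>0,\dots\}$. Hence $Y$ is locally a union of closed orthants. For each of them, take the map $\Phi$ of Lemma 5 on a small ball, and rescale that ball to $\mathbf B_3$.

The maps $\sigma\circ\Phi$ are admissible. Their images have nonempty interior, so their Jacobian determinants are not identically zero. The sets $\Phi(\mathbf B_1)$ together cover a neighbourhood of $y$ in $Y$. Compactness of $Y$ completes the proof. $\Box$

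**Lemma 7.** *There is a regular map $\pi$ of $Q$ onto $K$ such that $\gamma\circ\pi$ is regular on $Q$.*

*Proof. Step 1: a chain of maps.* For each map of Lemma 6, put $e_j=(h\circ\phi_j)\det d\phi_j$ and choose a point at which $e_j\ne0$. Join the images of consecutive chosen points by line segments $\phi:[0,1]\to K$. These segments are admissible, since a bounded rational function of one variable has no poles. For a segment, put $e=h\circ\phi$.

After renumbering, we have admissible maps $\phi_j:U_j\to K$, $j=1,\dots,J$, where each $U_j$ is $\mathbf B_3$ or $[0,1]$. We also have points $a_j,b_j\in U_j$, equal when $U_j=\mathbf B_3$, such that

$$e_j(a_j)e_j(b_j)\ne0,\qquad\phi_j(b_j)=\phi_{j+1}(a_{j+1}).$$

*Step 2: allowed perturbations.* For $\eta\in\mathbf R^k$, let

$$\Psi_j(w,\eta)=\phi_j(w)+e_j(w)^2\eta .$$

We claim that there is an $\epsilon>0$ with the following properties.

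(i) On $U_j\times\mathbf B_\epsilon$, the map $\Psi_j$ takes values in $K$, and $\gamma\circ\Psi_j$ is regular.

(ii) If $U_j=\mathbf B_3$, then $\Psi_j(w,\eta)=\phi_j(w+\zeta(w,\eta))$ on $\mathbf B_2\times\mathbf B_\epsilon$, where $\zeta$ is continuous and $|\zeta|\le1/4$.

For any polynomial $f$, we have $f\circ\Psi_j=f\circ\phi_j+e_j^2\rho_f$, where $\rho_f$ is regular on $U_j\times\mathbf R^k$ and vanishes at $\eta=0$. Since $h_i\circ\phi_j$ divides $e_j$, it follows that

$$h_i\circ\Psi_j=(h_i\circ\phi_j)\,u_i ,$$

where $u_i$ is regular, and is positive for small $\eta$. So the signs of the $h_i$ are unchanged, and $\Psi_j$ takes values in $K$. Moreover,

$$\gamma\circ\Psi_j=\Big(\gamma\circ\phi_j+\frac{e_j^2}{h\circ\phi_j}\,\rho_g\Big)\Big/\prod_iu_i$$

is regular. This proves (i).

For (ii), we use the argument of Tougeron's implicit function theorem [16]. Let $\Lambda=d\phi_j(w)$ and $\omega=\det\Lambda$. For $w\in\mathbf B_2$ and small $v$,

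$$\phi_j(w+\omega v)=\phi_j(w)+\omega\Lambda v+\omega^2\rho(w,v),$$

where $\rho$ is smooth and vanishes to second order at $v=0$. By the contraction principle, the equation

$$v+\operatorname{adj}(\Lambda)\rho(w,v)=h(\phi_j(w))^2\operatorname{adj}(\Lambda)\eta$$

has a continuous solution $v(w,\eta)=O(|\eta|)$ for small $\eta$, uniformly in $w\in\mathbf B_2$. Multiplying it by $\omega\Lambda$ gives $\omega\Lambda v+\omega^2\rho=e_j^2\eta$. So (ii) holds with $\zeta=\omega v$.

*Step 3: a continuous map.* Cut $Q$ into consecutive closed slabs $W_1,\dots,W_J$ along the first coordinate $\theta_1$. Let $V_j$ be the closed middle third of $W_j$.

Choose continuous maps $\kappa_j:Q\to U_j$ that equal $a_j$ to the left of $V_j$ and $b_j$ to its right. If $U_j=\mathbf B_3$, we also require $\kappa_j$ to map a small ball $S_j$ in the interior of $V_j$ affinely onto $\mathbf B_{3/2}$. These maps exist by Tietze's theorem.

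Shrink $\kappa_j$ slightly towards the centre of $U_j$ and apply the Weierstrass theorem. This gives polynomial maps $\tilde\kappa_j:Q\to U_j$ with $|\tilde\kappa_j-\kappa_j|\le\mu$, for any prescribed $\mu\in(0,1/4]$. Put

$$\psi_j=\phi_j\circ\tilde\kappa_j,\qquad E_j=(e_j\circ\tilde\kappa_j)^2 .$$

For small $\mu$, the function $E_j$ is bounded below on the closure of $Q\setminus V_j$ by a positive constant independent of $\mu$.

Define a continuous map $\psi$ by setting $\psi=\psi_j$ on $V_j$. Between $V_j$ and $V_{j+1}$, let it be a convex combination of $\psi_j$ and $\psi_{j+1}$ with weights affine in $\theta_1$. At the two ends of $Q$, let it equal $\psi_1$ and $\psi_J$.

Between $V_j$ and $V_{j+1}$, both $\psi_j$ and $\psi_{j+1}$ tend uniformly to $\phi_j(b_j)$ as $\mu\to0$. We can therefore fix $\mu$ so that

$$|\psi-\psi_j|\le\tfrac12\epsilon E_j\quad\text{on }W_j .\tag{13}$$

*Step 4: a regular map.* Let $E=\prod_jE_j$ and

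$$\pi_0=\frac{\sum_j(E/E_j)\psi_j}{\sum_jE/E_j}.$$

The zero sets of the $E_j$ in $Q$ are disjoint, so the denominator is positive on $Q$. Hence $\pi_0$ and each $(\pi_0-\psi_j)/E_j$ are regular on $Q$.

Near the zeros of $E_j$ we have $\psi=\psi_j$, so $(\psi-\pi_0)/E$ extends continuously to $Q$. Approximate this extension by a polynomial map $\pi_1$, and put $\pi=\pi_0+E\pi_1$. If the approximation is close enough, then $|\pi-\psi|\le\frac12\epsilon E_j$ on $Q$ for every $j$.

The map $\eta_j=(\pi-\psi_j)/E_j$ is regular on $Q$. By (13) and continuity, $|\eta_j|\le\epsilon$ on $W_j$. Since $\pi=\Psi_j(\tilde\kappa_j,\eta_j)$, property (i) shows that $\pi(W_j)\subset K$ and that $\gamma\circ\pi$ is regular on $W_j$.

Finally, suppose $U_j=\mathbf B_3$. By (ii), on $S_j$ we have $\pi=\phi_j\circ\tau$, where $\tau$ is continuous and $|\tau-\kappa_j|\le1/2$. Since $\kappa_j$ maps $S_j$ affinely onto $\mathbf B_{3/2}$, Brouwer's fixed point theorem gives $\tau(S_j)\supset\mathbf B_1$. By Lemma 6, $\pi(Q)=K$. $\Box$

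## 7 Kalman Decomposition

**Theorem 5.** *Consider a system (1), (2) that satisfies Assumption 1. There are a map $\pi$ of $Q=[-1,1]^k$ onto $K$ and a matrix function $T$, with $\pi$, $T$ and $T^{-1}$ regular on $Q$, such that*

$$
T^{-1}(A\circ\pi)T=\begin{bmatrix}\hat A_{11}&\hat A_{12}&\hat A_{13}\\0&\hat A_{22}&\hat A_{23}\\0&0&\hat A_{33}\end{bmatrix},\qquad
T^{-1}(B\circ\pi)=\begin{bmatrix}\hat B_1\\\hat B_2\\0\end{bmatrix},
$$

$$
(C\circ\pi)T=\begin{bmatrix}0&\hat C_2&\hat C_3\end{bmatrix},\tag{14}
$$

*where $\hat A_{22}$ is $\nu\times\nu$.*

*Consequently, the least order of a behaviourally equivalent system is $\nu$, and it is attained with $k$ parameters. The system is behaviourally minimal if and only if it is possibly controllable and possibly observable.*

*Proof.* Let $\mathcal C$ and $\mathcal U$ be the controllable and unobservable subspaces of (3) over $\mathbf R(\delta)$. Let $\Pi_1$ and $\Pi_1+\Pi_2$ be the orthogonal projections onto $\mathcal C\cap\mathcal U$ and $\mathcal C$. Each has the form $V(V'V)^{-1}V'$ for a basis matrix $V$. Put $\Pi_3=I-\Pi_1-\Pi_2$. The rank of $\Pi_2$ is $\dim\mathcal C/(\mathcal C\cap\mathcal U)=\nu$.

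The $\Pi_a$ are rational, symmetric and idempotent, so their entries are bounded wherever they are defined. Apply Lemma 7 to these entries. The matrices $\hat\Pi_a=\Pi_a\circ\pi$ are then regular on $Q$, and are mutually orthogonal projections with sum $I$.

Following Kato's construction for nearby projections [17], put

$$
T_i(\theta)=\sum_{a=1}^3\hat\Pi_a\Big(\frac iN\theta\Big)\hat\Pi_a\Big(\frac{i-1}N\theta\Big),\qquad i=1,\dots,N .
$$

For a large integer $N$, uniform continuity shows that each $T_i$ is close to $I$ on $Q$. So $T=T_N\cdots T_1$ and its inverse are regular on $Q$. By construction, $\hat\Pi_a(\theta)T(\theta)=T(\theta)\hat\Pi_a(0)$. After multiplying $T$ on the right by a constant matrix, the matrices $T^{-1}\hat\Pi_aT$ are the projections onto three consecutive groups of coordinates.

Both $\mathcal C\cap\mathcal U$ and $\mathcal C$ are $A$-invariant. The first is annihilated by $C$, and the second contains the range of $B$. These facts are identities between the rational matrices $A$, $B$, $C$ and $\Pi_a$. They persist after composition with $\pi$, which gives (14).

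The system $(\hat A_{22},\hat B_2,\hat C_2,D\circ\pi)$ is regular on $Q$ and has transfer function $G(s,\pi(\theta))$. Since $\pi(Q)=K$, it is behaviourally equivalent to the given system. No system of lower order can be equivalent, because some $G(\cdot,\delta)$ has McMillan degree $\nu$. The last assertion follows from the observation after Definition 1. $\Box$

*Remark.* The eigenvalues of $\hat A_{22}(\theta)$ are among those of $A(\pi(\theta))$, so the reduction preserves robust stability. The proof gives no bound on the degree of $\pi$, and hence none on the size of the new uncertainty block.

## 8 Illustrative Examples

### 8.1 Example 1

An actuator with a first-order lag produces a force $x\in\mathbf R^3$. It acts at an unknown offset $\delta$ from the centre of mass of a body, where $|\delta|\le1$. The output is the torque:

$$\dot x=-x+u,\qquad y=\delta\times x .$$

In the setting of [2], we have $z=x$, $y=\xi$ and $\|\xi\|\le\|z\|$, and the decomposition of [2] retains all three states. The cross product matrix has rank two for $\delta\ne0$, so $\nu=2$. This matrix is the classical obstruction to rank factorization in three variables [18].

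The system is pointwise minimal. A realization of order two would factor the cross product matrix as $C(\delta)B(\delta)$, with $C(\delta)$ continuous and of size $3\times2$. On the unit sphere, the columns of $C(\delta)$ would then be nowhere vanishing tangent vector fields, which is impossible.

For the behavioural reduction, let $\theta\in[-1,1]^3$. For $i=2,3$, put

$$c_i=\frac{1-\theta_i^2}{1+\theta_i^2},\qquad s_i=\frac{2\theta_i}{1+\theta_i^2}.$$

The vectors

$$
v_1=\begin{bmatrix}c_3\\s_2s_3\\-c_2s_3\end{bmatrix},\qquad
v_2=\begin{bmatrix}0\\c_2\\s_2\end{bmatrix},\qquad
v_3=\begin{bmatrix}s_3\\-s_2c_3\\c_2c_3\end{bmatrix}
$$

form a positively oriented orthonormal basis, and $v_3$ sweeps out a closed hemisphere. So $\pi(\theta)=\theta_1v_3$ maps the cube onto the unit ball. Since $v_3\times x=v_2v_1'x-v_1v_2'x$, the two-state system

$$
\dot{\hat x}=-\hat x+\begin{bmatrix}v_1'\\v_2'\end{bmatrix}u,\qquad y=\theta_1\begin{bmatrix}v_2&-v_1\end{bmatrix}\hat x
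$$

is behaviourally equivalent to the original one.

### 8.2 Example 2

Encode the equation $\lambda^2=1+\delta_1$ as a bilinear problem, as in the second half of the proof of Lemma 1. It has no solution in $\mathcal O_1$, so the corresponding system (10) is pointwise minimal. If the right side is replaced by $(1+\delta_1)^2$, then one state can be removed using polynomial coefficients. By Theorem 5, both systems have behaviourally equivalent models with one state fewer.

The first equation does have a solution that is analytic at $0$. The constructions in Lemmas 2 and 3 also work over the convergent power series in $\delta_1$, which form a principal ideal domain. So one state can be removed near $\delta=0$ if analytic coefficients are allowed. The obstruction here comes from the rational dependence that every linear fractional model has, whereas in Example 1 it is topological.

## 9 Conclusions and Future Research

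For well-posed linear fractional models with constant real parameters, under Assumption 1, the two forms of the minimal realization problem have different answers. When the parameters must be kept, the least number of states is $\nu$ for at most two parameters and is uncomputable for three or more. When they may be changed, it is always $\nu$, and possible controllability together with possible observability characterizes minimality.

The systems in Theorem 4 have many inputs and outputs, and we have not determined the smallest numbers for which undecidability persists. It would also be useful to bound the size of the uncertainty block in Theorem 5. Time-varying and nonlinear uncertainties described by IQCs are outside the scope of these results.
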